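# Strongly Polynomial Algorithms for Quadratically Regularized and Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Operator splitting solves a convex constrained Markov decision process (MDP) by repeatedly projecting onto its polytope of occupancy measures. We prove that, for a fixed discount factor $\gamma$, this projection can be computed exactly in strongly polynomial time. This extends Ye's theorem from linear to quadratic objectives. The algorithm is a policy iteration over supports that stops after at most one more evaluation than there are state-action pairs. Its inner loop adds one Bellman backup to quadratically regularized policy iteration, and we determine its worst-case rate up to a constant. A variant handles every strongly monotone affine cost, with polylogarithmic dependence on $1/(1-\gamma)$ and on the condition number. It also solves exactly MDPs with an ellipsoidal constraint and a fixed number of linear constraints. Removing either logarithmic dependence would give a strongly polynomial algorithm for general linear programming. So would replacing the ellipsoid by an $\ell_1$- or $\ell_\infty$-ball, at any fixed discount factor.

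## I. Introduction

Markov decision processes (MDPs) owe much of their success to dynamic programming, which exploits structure that a generic linear program (LP) lacks [1]. Many specifications, however, are not expressed by one linear cost. Safety requirements [2], imitation and exploration [3], and congestion [4] lead to constraints or non-linear costs on the occupancy measure. These couple the states, and the Bellman equation alone no longer characterizes the solution. It is natural to ask which of these problems keep the computational advantages of an ordinary MDP.

Grontas, Tsiamis and Lygeros [5] separate the dynamics from the constraints with the Douglas-Rachford algorithm. In their scheme the dynamics enter only through a quadratically regularized MDP, that is, a Euclidean projection onto the occupancy polytope. They solve it by quadratically regularized policy iteration (QRPI) and prove R-linear convergence with unspecified, instance-dependent constants. Quadratic subproblems over the same polytope arise in augmented Lagrangian methods [6], where they are also solved approximately.

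Much more is known for linear costs. Ye gave an exact interior-point method whose operation count is polynomial in the dimensions and in $\log(1/(1-\gamma))$ [7]. He then proved that policy iteration is strongly polynomial for fixed $\gamma$ [8]. The latter result was sharpened in [9] and has a counterpart for policy mirror descent [10]. A fixed number of linear constraints can be added by parametric search [11], [12]. These bounds do not depend on the costs or the transition probabilities. They rest on the optimality of deterministic policies, whereas a quadratic objective may require randomization at every state.

General results on quadratic programming do not close this gap. The running time in [13] depends on the bit size of all the data. The extension of Tardos' framework [14] in [15] still depends on the bit size of the constraint matrix, which here contains the transition kernel. The strongly polynomial algorithm in [16] is specific to network flows. Moreover, a strongly polynomial projection onto arbitrary polytopes would give a strongly polynomial algorithm for LP [17], the question behind Smale's ninth problem [18].

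In this work, we show that discounting makes the quadratic problem strongly polynomial, and we locate the limits of this phenomenon. Our contributions are:

- We prove a global error bound whose constants depend only on the dimensions and on $\gamma$. It shows that one Bellman backup per iteration gives QRPI a data-independent linear rate, and that rate is tight (Theorem 1).
- We compute the projection exactly, in strongly polynomial time for fixed $\gamma$ (Theorem 2). We extend this to general quadratic costs, with polylogarithmic dependence on the horizon and the condition number (Theorem 3). To the best of our knowledge, these are the first exact bounds for these problems that are independent of the transition probabilities.
- We solve MDPs with an ellipsoidal constraint exactly, and decide their feasibility without tolerances (Theorem 4).
- We show that neither logarithm can be removed unless LP is strongly polynomial, and that $\ell_1$- and $\ell_\infty$-ball constraints are as hard as LP at every fixed $\gamma$ (Theorem 5).

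The main new ingredient is the error bound, together with its use through the backup. Several other tools are borrowed. Settling one variable at a time from an approximate solution is the idea of Tardos [14]; see also [8], [19]. Our evaluation step is the semismooth Newton step [20], which is used for quadratically regularized transport in [21]. Theorem 3 uses the ellipsoid method for fixed points [22], and Theorem 4 uses Megiddo's parametric search [11].

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1$ for the all-ones vector. The componentwise positive part of $y$ is $y_+$. For an index set $B$, the vector $\mathbf 1_B y$ agrees with $y$ on $B$ and vanishes elsewhere, and $M_B$ consists of the rows of $M$ indexed by $B$. The Euclidean projection onto a closed convex set $\mathcal X$ is $\mathbb P_{\mathcal X}$.

## II. Preliminaries and Problem Formulation

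### A. Markov Decision Processes

Consider an MDP with $S$ states, $A$ actions, row-stochastic transition matrix $P\in\mathbb R^{SA\times S}$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Define $\Xi$ by $(\Xi V)(s,a)=V(s)$, and let

$$n:=SA,\qquad \beta:=1-\gamma,\qquad M:=\Xi-\gamma P,\qquad b:=\beta\rho .$$

The occupancy measures of stationary policies form the polytope [2]

$$\mathcal D=\{d\in\mathbb R^n \mid d\ge0,\ M^\top d=b\}.$$

We make no assumption on $P$ or $\rho$. In particular, states may be unreachable, or reachable with arbitrarily small probability. Throughout, $\Lambda$ is a power of two with $\Lambda\ge 4n/\beta$, chosen as small as possible unless stated otherwise.

### B. Quadratic Markov Decision Processes

Let $q\in\mathbb R^n$. Let $Q\in\mathbb R^{n\times n}$, not necessarily symmetric, and $\chi\ge1$ be given, with

$$x^\top Qx\ge\|x\|^2\quad\forall x,\qquad \|Q\|\le\chi. \tag{1}$$

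We seek the unique $d^\star\in\mathcal D$ such that

$$(Qd^\star-q)^\top(d-d^\star)\ge0\qquad\forall d\in\mathcal D. \tag{2}$$

For symmetric $Q$, this is the minimizer of $\frac12d^\top Qd-q^\top d$ over $\mathcal D$.

**Example 1:** The regularized MDP of [5] minimizes $c^\top d+\frac1{2\sigma}\|d-w\|^2$ over $\mathcal D$. Its solution is

$$d^\star=\mathbb P_{\mathcal D}(u),\qquad u:=w-\sigma c, \tag{3}$$

which is (2) with $Q=I$ and $q=u$.

**Example 2:** Suppose a population with occupancy measure $d$ faces the congestion cost $Qd-q$, in the spirit of [4]. Then (2) states that no agent gains by changing its policy.

We also consider the constrained MDP

$$\text{minimize}\quad c^\top d\qquad\text{subject to}\quad d\in\mathcal C\cap\mathcal D. \tag{4}$$

**Example 3:** The ball $\mathcal C=\{d\mid\|d-\hat d\|_p\le\varepsilon\}$ keeps the agent close to an expert measure $\hat d\in\mathcal D$ [5, Example 2]. For $p\in\{1,\infty\}$, problem (4) is an LP, while for $p=2$ it is non-linear.

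### C. Model of Computation

All data are rational and given as pairs of integers. An *operation* is an addition, subtraction, multiplication, division or comparison. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input entries, and all intermediate numbers have size polynomial in the input size. Linear systems can be solved in this sense [23, Sec. 1.4].

## III. Algorithm Design

We first treat the projection (3). The statements of this section are proved in Appendix A.

### A. QRPI with a Bellman Backup

For $V\in\mathbb R^S$, define the advantage $y(V):=u+MV$. The dual of (3) amounts to minimizing the convex function

$$\psi(V):=\tfrac12\|y(V)_+\|^2-b^\top V,\qquad \nabla\psi(V)=M^\top y(V)_+-b .$$

Let $G:=M^\top M$, which is positive definite. After scaling the value function by $\sigma$ and eliminating the dual occupancy, QRPI reads $V\leftarrow V-G^{-1}\nabla\psi(V)$. Its primal iterate is $y(V)_+$.

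This iteration has no uniform rate, even with one state and two actions. Take $u=0$, so that $d^\star=(\frac12,\frac12)$, and start from $y=(-t,-t)$ with $t\in\mathbb N$. Each step adds $\frac12$ to both entries, so halving the error in $y$ takes more than $t$ steps. Similar stalling is known for Dykstra's algorithm [24].

The cause is a state at which every action has negative advantage. We measure this by the *Bellman defect*

$$\delta(V)(s):=\max\{0,\,-\max_a y(V)(s,a)\}.$$

Let $(T_uV)(s):=\min_a(-u+\gamma PV)(s,a)$ be the Bellman operator for the cost $-u$. Then $V+\delta(V)=\max(V,T_uV)$. This backup contracts the defect and never increases the dual objective.

**Lemma 1.** *Let $V'=V+\delta(V)$. Then*

$$\psi(V')\le\psi(V)-b^\top\delta(V),\qquad \|\delta(V')\|_\infty\le\gamma\|\delta(V)\|_\infty .$$

We therefore use the iteration

$$V_{\ell+1/2}=V_\ell-G^{-1}\nabla\psi(V_\ell),\qquad V_{\ell+1}=\max(V_{\ell+1/2},\,T_uV_{\ell+1/2}). \tag{5}$$

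As in QRPI, the matrix $G$ is factorized only once.

### B. Support Evaluation and Improvement

A *support* is a set $B$ of state-action pairs that contains at least one action of every state. Supports take the place of deterministic policies.

To *evaluate* $B$, we compute the unique solution $V_B$ of

$$M_B^\top M_BV=b-M^\top\mathbf 1_Bu. \tag{6}$$

The vector $\Pi_B(u):=\mathbf 1_B\,y(V_B)$ is the projection of $u$ onto the affine space $\{d\mid M^\top d=b,\ d=\mathbf 1_Bd\}$.

To *improve*, we extract from a vector $y\in\mathbb R^n$ the support

$$B(y):=\{(s,a)\mid y(s,a)>0\ \text{ or }\ y(s,a)=\max_{a'}y(s,a')\}.$$

### C. Overall Algorithm

Termination is tested with the residual

$$r(V):=\|\nabla\psi(V)\|_1+\|\delta(V)\|_\infty .$$

> **Algorithm 1.** Support Iteration
>
> **Inputs:** $u\in\mathbb R^n$ and an integer $\bar\ell\ge288\,n\beta^{-2}\ln\Lambda$.
>
> **Initialization:** $B\leftarrow$ all state-action pairs.
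>
> **Repeat:**
> 1. *Evaluation:* compute $V_B$ from (6).
> 2. *Test:* if $r(V_B)=0$, output $V_B$ and $y(V_B)_+$, and stop.
> 3. *Refinement:* run $\bar\ell$ iterations of (5) from $V_0=V_B$.
> 4. *Improvement:* $B\leftarrow B(y(V_{\bar\ell}))$.

## IV. Convergence Analysis

We start from an error bound, derive the rate of the inner loop, and then prove finite termination. Proofs are in Appendix B.

### A. A Uniform Error Bound

The function $\psi$ may have many minimizers. The defect singles out one of them, which is stable uniformly over the data.

**Proposition 1.** *There is a unique $V^\star$ with $r(V^\star)=0$. The vector $y^\star=y^\star(u):=u+MV^\star$ satisfies $y^\star_+=\mathbb P_{\mathcal D}(u)$. For every $V$, the error $e(V):=\|y(V)-y^\star\|$ obeys*

$$\Lambda^{-1}r(V)\le e(V)\le\Lambda^3r(V). \tag{7}$$

*Moreover, the map $u\mapsto y^\star(u)$ is $2\Lambda$-Lipschitz.*

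Since $\|y(V)_+-d^\star\|\le e(V)$, inequality (7) also gives an explicit stopping rule for the inexact scheme of [5, Sec. V].

### B. Convergence of the Inner Loop

**Theorem 1.** *For all $P$, $\rho$, $u$ and $V_0$, the iterates (5) satisfy*

$$e(V_\ell)^2\le\frac{32\,SA}{(1-\gamma)^3}\Big(1-\frac{(1-\gamma)^2}{32\,SA}\Big)^{\ell}e(V_0)^2 .$$

*Conversely, for all $S\ge4$, $A\ge2$ and $\gamma\ge\frac12$, there are an instance and a point $V_0\ne V^\star$ such that, for all $\ell$,*

$$e(V_\ell)\ge\Big(1-\frac{16(1-\gamma)^2}{SA}\Big)^{\ell}e(V_0).$$

### C. Finite Termination

A linear rate does not by itself bound the cost of an exact solution, because the non-zero entries of $y^\star$ can be arbitrarily small. Evaluation allows the algorithm to skip the scales at which $y^\star$ has no entry.

Say that $B$ *misclassifies* a pair $i$ if either $i\in B$ and $y_i^\star<0$, or $i\notin B$ and $y_i^\star>0$. Let $\mu(B)$ be the largest $|y_i^\star|$ over the misclassified pairs, with $\mu(B)=0$ if there are none.

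**Proposition 2.** *For every support $B$ and every $y\in\mathbb R^n$,*

$$e(V_B)\le\tfrac1{16}\Lambda^3\mu(B),\qquad \|\Pi_B(u)-y_+^\star\|\le\Lambda^3\mu(B),\qquad \mu(B(y))\le2\|y-y^\star\|_\infty .$$

These bounds and Theorem 1 force $\mu$ to decrease in every round, while $\mu$ takes at most $n+1$ values.

**Theorem 2.** *Algorithm 1 returns $V^\star$ and $\mathbb P_{\mathcal D}(u)$ exactly, after at most $SA+1$ evaluations. With $\bar\ell=O(n\beta^{-2}\log\Lambda)$, it uses*

$$O\Big(\frac{S^4A^3}{(1-\gamma)^2}\log\frac{2SA}{1-\gamma}\Big)$$

*operations. It is strongly polynomial for every fixed $\gamma$.*

### D. Long Horizons and General Quadratic Costs

Step 3 only needs to reduce the error by the factor $\Lambda^{-3}$. A cutting-plane method achieves this at a cost polynomial in $n$ and $\log\Lambda$. Applying the same argument a second time covers general $Q$.

**Theorem 3.** *Under (1), problem (2) can be solved exactly with a number of operations polynomial in*

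$$SA,\qquad\log\frac1{1-\gamma},\qquad\log\chi,$$

*on numbers of size polynomial in the input size.*

Thus (2) remains strongly polynomial when the horizon and the condition number are as large as $2^{\mathrm{poly}(SA)}$.

## V. Constrained Problems

We now turn to (4). Proofs are in Appendix C.

### A. Ellipsoidal Constraints

**Theorem 4.** *Fix $k\ge0$. Let $Q$ be symmetric and satisfy (1), let $E\in\mathbb R^{k\times n}$, and let*

$$\mathcal C=\{d\mid(d-\hat d)^\top Q(d-\hat d)\le\varepsilon^2,\ Ed\le h\}.$$

*One can decide whether (4) is feasible and, if so, compute an exact solution. This takes a number of operations polynomial in $SA$, $\log\frac1{1-\gamma}$ and $\log\chi$, on numbers of polynomial size, and at most one square root.*

The degree of the polynomial depends on $k$. No constraint qualification is needed, and $\hat d$ need not belong to $\mathcal D$. For an infeasible Euclidean ball we also obtain the minimal displacement vector studied in [5]. It equals $(1-\varepsilon/\|z\|)z$, where $z=\mathbb P_{\mathcal D}(\hat d)-\hat d$.

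### B. Limits of Strong Polynomiality

Call a problem *LP-hard* if a strongly polynomial algorithm for it yields one for general linear programming.

**Theorem 5.** *The following problems are LP-hard:*

*(i) computing $\mathbb P_{\mathcal D}(u)$, or deciding whether a Euclidean ball meets $\mathcal D$, when $\gamma$ is part of the input;*

*(ii) solving (2) for any fixed rational $\gamma$, when $Q$ is diagonal and $\chi$ is part of the input;*

*(iii) solving (4) for any fixed rational $\gamma$, when $\mathcal C$ is an $\ell_1$-ball or an $\ell_\infty$-ball centered in $\mathcal D$.*

Parts (i) and (ii) account for the two logarithms in Theorem 3. Part (iii) and Theorem 4 classify the three balls of Example 3 at a fixed discount factor. The two polyhedral problems are equivalent to general LP, while the non-linear one is strongly polynomial, up to one square root.

## VI. Conclusion

We showed that quadratically regularized and ellipsoid-constrained MDPs inherit the strong polynomiality of discounted MDPs. The reason is that the dual problem is uniformly well conditioned once the Bellman defect is controlled. Our results concern worst-case complexity. We have not tested Algorithm 1 numerically, and the algorithms behind Theorems 3 and 4 are not designed for practical speed. Open questions include deterministic MDPs with arbitrary discount, where the linear case is strongly polynomial [25], and a polynomial degree in Theorem 4 that does not depend on $k$.

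## Appendix

Set $K:=2\sqrt n/\beta$. Then $K\le\Lambda/2$, $\sqrt n\le\Lambda/4$ and $\Lambda\ge4$.

Each row of $M$ has $\ell_1$-norm at most $2$. Each support $B$ contains a deterministic policy $\pi$, whose rows form the matrix $I-\gamma P_\pi$. Hence, for all $V$,

$$\|MV\|\le2\sqrt n\,\|V\|_\infty,\qquad \beta\|V\|_\infty\le\|M_BV\|_\infty . \tag{8}$$

It follows that

$$\|MV\|\le K\|M_BV\|,\qquad \Lambda^{-1}\|V\|\le\|MV\|\le\Lambda\|V\| . \tag{9}$$

The proofs of Lemma 1 and Proposition 1 use only $b\ge0$, and not the normalization of $\rho$.

### A. Derivations of Section III

*Proof of Lemma 1:* Write $y=y(V)$, $\delta=\delta(V)$ and $\tilde y=y+\Xi\delta$. By the definition of $\delta$, we have $\tilde y\le y_+$, and $\max_a\tilde y(s,a)\ge0$ for every $s$. Moreover,

$$y(V')=\tilde y-\gamma P\delta,\qquad 0\le\gamma P\delta\le\gamma\|\delta\|_\infty\mathbf 1 .$$

Thus $y(V')_+\le y_+$, which gives the first claim. Also $\max_ay(V')(s,a)\ge-\gamma\|\delta\|_\infty$, which gives the second. $\square$

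*Properties of (6):* By (8), the matrix $M_B^\top M_B$ is positive definite, and in particular so is $G$. Equation (6) states that $d=\mathbf 1_By(V_B)$ satisfies $M^\top d=b$. If $z=\mathbf 1_Bz$ and $M^\top z=0$, then $z^\top(d-u)=z^\top MV_B=0$. Hence $d$ is the claimed projection. $\square$

### B. Proofs of Section IV

*Proof of Proposition 1:* We first construct $V^\star$. Let $d^\star=\mathbb P_{\mathcal D}(u)$, and let $V^\star$ be the fixed point of the Bellman operator for the cost $d^\star-u$. Then

$$\varphi:=d^\star-u-MV^\star\ge0,\qquad\min_a\varphi(s,a)=0\quad\forall s .$$

Let $d'\in\mathcal D$ be the occupancy measure of a policy that only plays actions with $\varphi(s,a)=0$. The projection inequality and $M^\top(d'-d^\star)=0$ give

$$0\le(d^\star-u)^\top(d'-d^\star)=\varphi^\top(d'-d^\star)=-\varphi^\top d^\star .$$

So $d^\star$ and $\varphi$ are complementary, and $y^\star=d^\star-\varphi$ has positive part $d^\star$. Therefore $\nabla\psi(V^\star)=0$ and $\delta(V^\star)=0$.

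Next, we compare two value functions. For $y=u+MV$,

$$(V-T_uV)(s)=\max_ay(s,a)=\max_ay_+(s,a)-\delta(V)(s).$$

Let $y'=u'+MV'$, and let $\delta,\delta'$ be the defects associated with $y,y'$. We have $\|T_uV-T_{u'}V'\|_\infty\le\gamma\|V-V'\|_\infty+\|u-u'\|_\infty$. Subtracting the two identities bounds $\beta\|V-V'\|_\infty$, and (8) then gives

$$\|M(V-V')\|\le K\big(\|y_+-y'_+\|+\|\delta-\delta'\|_\infty+\|u-u'\|\big). \tag{10}$$

Apply (10) to $y^\star(u)$ and $y^\star(u')$. Both defects vanish and $\mathbb P_{\mathcal D}$ is nonexpansive. Hence $y^\star$ is Lipschitz with constant $1+2K\le2\Lambda$.

Now fix $V$, write $y=y(V)$, and abbreviate

$$e=e(V),\quad \alpha=\|y_+-d^\star\|,\quad \bar\delta=\|\delta(V)\|_\infty,\quad g^2=\nabla\psi(V)^\top G^{-1}\nabla\psi(V).$$

Firm nonexpansiveness of the positive part, and (10), give

$$\alpha^2\le(y_+-d^\star)^\top(y-y^\star)=\nabla\psi(V)^\top(V-V^\star)\le ge,\qquad e\le K(\alpha+\bar\delta). \tag{11}$$

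Since $K\sqrt{ge}\le\frac12e+\frac12K^2g$, we obtain

$$e\le K^2g+2K\bar\delta . \tag{12}$$

By (9), $g\le\Lambda\|\nabla\psi(V)\|$. So (12) proves the upper bound in (7), and with it uniqueness. For the lower bound, note that $\|\nabla\psi(V)\|_1\le2\|y_+-d^\star\|_1\le2\sqrt n\,e$ and $\bar\delta\le e$. $\square$

*Proof of Theorem 1:* We keep the abbreviations above and let $\Gamma=\psi(V)-\psi(V^\star)$. Since $M^\top d^\star=b$,

$$\Gamma=\tfrac12\|y_+\|^2-\tfrac12\|y_+^\star\|^2-(y_+^\star)^\top(y-y^\star).$$

This is the Bregman distance of a convex function with 1-Lipschitz gradient, so $\frac12\alpha^2\le\Gamma\le\frac12e^2$ [26, Th. 18.15]. Convexity and (12) also give $\Gamma\le ge\le2K^2g^2+\bar\delta^2$. Define

$$\Phi(V):=\Gamma+\tfrac\beta4\bar\delta^2 .$$

As $K^2\beta^2=4n$, we have

$$\Phi(V)\le2K^2(g^2+\beta^2\bar\delta^2). \tag{13}$$

Consider one iteration of (5) from $V=V_\ell$. Its first half moves $y$ by exactly $g$ in norm. It therefore increases $\bar\delta$ by at most $g$ and, by the descent lemma, decreases $\psi$ by at least $g^2/2$. By Lemma 1, the second half does not increase $\psi$, and

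$$\|\delta(V_{\ell+1})\|_\infty^2\le\gamma^2(\bar\delta+g)^2\le\gamma\bar\delta^2+g^2/\beta .$$

The last step uses convexity of the square with weights $\gamma$ and $\beta$. Together with (13), this yields

$$\Phi(V_{\ell+1})\le\Phi(V_\ell)-\tfrac14(g^2+\beta^2\bar\delta^2)\le\Big(1-\frac1{8K^2}\Big)\Phi(V_\ell).$$

Finally, $\Phi\le e^2$, while (11) gives $e^2\le2K^2(2\Gamma+\bar\delta^2)\le8K^2\Phi/\beta$. Substituting $8K^2=32n/\beta^2$ proves the upper bound.

For the lower bound, let states 1 and 2 be absorbing. From every other state, let action 1 lead to state 2 and all other actions lead to state 1. Take $\rho$ uniform, and let $B$ consist of the pairs $(s,1)$. On $B$, set $u$ equal to the occupancy measure of the policy that always plays action 1, which is positive there. Off $B$, set $u=-1$.

Then $V^\star=0$. Near zero the defect vanishes, and (5) reduces to

$$V\leftarrow(I-G^{-1}M_B^\top M_B)V .$$

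Let $\lambda\in(0,1]$ be the smallest eigenvalue of $G^{-1}M_B^\top M_B$. Evaluating $\|M_BV\|^2/\|MV\|^2$ at the indicator vector of state 1 gives

$$\lambda\le\frac{\beta^2}{\gamma^2(S-2)(A-1)}\le\frac{16\beta^2}{n}.$$

If $V_0$ is a sufficiently small eigenvector for $\lambda$, then $V_\ell=(1-\lambda)^\ell V_0$. $\square$

*Proof of Proposition 2:* The vector $z=y_+^\star-\mathbf 1_By^\star$ vanishes outside the misclassified pairs, and $\|z\|\le\sqrt n\,\mu(B)$. Let $\Delta=V_B-V^\star$. From $M^\top\mathbf 1_By(V_B)=b=M^\top y_+^\star$ we obtain $M_B^\top M_B\Delta=M^\top z$. By (9),

$$\|M\Delta\|^2\le K^2\|M_B\Delta\|^2=K^2z^\top M\Delta\le K^2\|z\|\,\|M\Delta\| .$$

Hence $e(V_B)\le K^2\sqrt n\,\mu(B)\le\Lambda^3\mu(B)/16$. The second claim follows from $\|\Pi_B(u)-y_+^\star\|\le e(V_B)+\|z\|$.

For the third claim, let $t=\|y-y^\star\|_\infty$. If $i\notin B(y)$, then $y_i\le0$, so $y_i^\star\le t$. If $i=(s,a)\in B(y)$, then either $y_i>0$, or $y_i\ge\max_{a'}y^\star(s,a')-t\ge-t$ because $\delta(V^\star)=0$. In both cases $y_i^\star\ge-2t$. $\square$

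*Proof of Theorem 2:* Since $32n/\beta^3\le\Lambda^3$, Theorem 1 and the choice of $\bar\ell$ show that Step 3 produces a point $V$ with

$$e(V)\le\Lambda^{-3}e(V_B). \tag{14}$$

If the test in Step 2 succeeds, the output is correct by Proposition 1. If it fails, then $V_B\ne V^\star$, so $\mu(B)>0$ by Proposition 2. The next support $B'$ then satisfies

$$\mu(B')\le2e(V)\le\mu(B)/8<\mu(B).$$

Since $\mu$ takes values in $\{0,|y_1^\star|,\dots,|y_n^\star|\}$, there are at most $n+1$ evaluations.

An evaluation costs $O(S^3A)$ operations, as does forming $G^{-1}$. An iteration of (5) costs $O(S^2A)$. This gives the stated count.

It remains to bound the sizes. Each $V_B$ solves a linear system built directly from the data. Each iteration of (5) applies one of finitely many affine maps, whose coefficients have polynomial size and a common denominator of polynomial size. Sizes therefore grow at most linearly in $\bar\ell$ within a round, and only the set $B$ is passed to the next round. $\square$

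For Theorem 3 we need the method of [22] in a form that accesses its map only through comparisons.

**Lemma 2.** *Let $F:\mathbb R^\nu\to\mathbb R^\nu$ be such that $I-F$ is nonexpansive and $F(x^\star)=0$ for some $\|x^\star\|\le1$. Let $\zeta<1$ be a power of two. A rational $x$ with $\|x\|\le2$ and $\|F(x)\|\le\zeta$ can be found in time polynomial in $\nu$ and $\log(1/\zeta)$. The only access to $F$ is by comparing its coordinates, at rational points, with rational numbers.*

*Proof:* We use the central-cut ellipsoid method [23, Th. 3.2.1]. Its input is a rational $\omega>0$ and a separation oracle for a closed convex set $\mathcal K$ inside a known ball. In oracle-polynomial time, it returns either a point within distance $\omega$ of $\mathcal K$, or an ellipsoid of volume at most $\omega$ that contains $\mathcal K$.

Let $\mathcal K$ be the ball of radius $\zeta/8$ around $x^\star$, which lies in the ball of radius $2$ around the origin. Let $\omega=(\zeta/(8\nu))^\nu$, which is less than the volume of $\mathcal K$. Nonexpansiveness gives

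$$F(x)^\top(x-x^\star)\ge\tfrac12\|F(x)\|^2,\qquad\|F(x)\|\le2\|x-x^\star\| .$$

We answer a query $x$ as follows. If $\|x\|>2$, the vector $x$ itself separates $x$ from $\mathcal K$. Otherwise $\|F(x)\|\le6$, and bisection finds a dyadic vector $f$ with $\|f-F(x)\|\le\zeta^2/100$. If $\|f\|\le3\zeta/4$, we stop and return $x$. If not, then $t:=\|F(x)\|\ge\zeta/2$, and for every $z\in\mathcal K$,

$$f^\top(x-z)\ge\frac{t^2}2-\frac{t\zeta}8-\frac{4\zeta^2}{100}\ge\frac{\zeta^2}{16}-\frac{\zeta^2}{25}>0 .$$

So $f$ separates $x$ from $\mathcal K$.

The method cannot return a small ellipsoid. Hence either we stop, or it returns a point within $\zeta/4$ of $x^\star$. Both outcomes meet the requirements. $\square$

We also record a property needed in Appendix C. An algorithm is *affine in $q$* if quantities that depend on $q$ are only added, subtracted, compared, or scaled by quantities that do not. Outcomes of comparisons may be used freely. Once these outcomes are fixed, every intermediate quantity is an affine function of $q$, and we require its coefficients to have size polynomial in the size of the other data.

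*Proof of Theorem 3:* We prove the theorem with an algorithm that is affine in $q$.

*Step 1: the case $Q=I$.* Here $q=u$. The termination argument of Theorem 2 uses Step 3 of Algorithm 1 only through (14), so it suffices to obtain (14) faster. Let

$$R=r(V_B)>0,\qquad\eta=\Lambda^{-8},\qquad\psi_\eta(V)=\psi(V)-\eta R\,\mathbf 1^\top V .$$

This is the dual function with $b$ replaced by $b+\eta R\mathbf 1$. By Proposition 1, it has a minimizer $V_\eta$ with zero defect. In the original problem, $r(V_\eta)=S\eta R\le R$. By (7) and (9),

$$\|V_\eta-V_B\|\le\Lambda\big(e(V_\eta)+e(V_B)\big)\le2\Lambda^4R\le\Lambda^5R .$$

Since $\nabla\psi_\eta$ is $\Lambda^2$-Lipschitz, the map

$$F(x)=\nabla\psi_\eta(V_B+\Lambda^5Rx)/(\Lambda^7R)$$

is the 1-Lipschitz gradient of a convex function. Hence $I-F$ is nonexpansive [26, Th. 18.15], and $F$ has a zero in the unit ball.

Apply Lemma 2 with $\zeta=\eta^2\Lambda^{-13}$, and set $V=V_B+\Lambda^5Rx$. Then $\|\nabla\psi_\eta(V)\|\le\Lambda^7R\zeta$ and $\|V-V_\eta\|\le3\Lambda^5R$. Lemma 1 applied to $\psi_\eta$, followed by convexity, gives

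$$\eta R\,\|\delta(V)\|_\infty\le\psi_\eta(V)-\psi_\eta(V_\eta)\le3\Lambda^{12}R^2\zeta\le\eta^2R^2 .$$

Also $\|\nabla\psi(V)\|_1\le S\eta R+\sqrt S\,\Lambda^7R\zeta\le(S+1)\eta R$. Therefore $r(V)\le\Lambda\eta R$. Using both sides of (7),

$$e(V)\le\Lambda^4\eta R\le\Lambda^5\eta\,e(V_B),$$

which is (14).

The number $R$ is obtained from affine functions of $u$ by sums and comparisons. Each comparison requested by Lemma 2 becomes affine in $u$ after multiplication by $R$. The point $x$ depends on $u$ only through the outcomes of comparisons, and its size is polynomial in $n$ and $\log\Lambda$. As before, only $B$ is passed between rounds. So the algorithm is affine in $u$, meets the stated bounds, and returns $y^\star(u)$.

*Step 2: general $Q$.* Enlarge $\Lambda$, if necessary, so that $\Lambda\ge2\chi^2$. Let

$$J(x)=x-(Qx-q)/\chi^2 .$$

By (1), $J$ is a contraction with factor $\sqrt{1-\chi^{-2}}\le1-1/\Lambda$. Problem (2) is equivalent to $d^\star=\mathbb P_{\mathcal D}(J(d^\star))$, so it has a unique solution. The map $F(x)=x-\mathbb P_{\mathcal D}(J(x))$ can be evaluated by Step 1, and

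$$\Lambda^{-1}\|x-d^\star\|\le\|F(x)\|\le2\|x-d^\star\| . \tag{15}$$

For the analysis, define $\mu$ with respect to $y^\star(J(d^\star))$.

Start from any support $B$. Compute the fixed point $x_B$ of the affine contraction $\Pi_B\circ J$ by solving a linear system. By Proposition 2,

$$\|x_B-d^\star\|\le\Lambda\|\Pi_B(J(d^\star))-d^\star\|\le\Lambda^4\mu(B).$$

Hence $R:=\|F(x_B)\|_1\le\Lambda^5\mu(B)$. If $R=0$, return $x_B=d^\star$.

Otherwise $\mu(B)>0$. By (15), the map $z\mapsto F(x_B+\Lambda Rz)/(\Lambda R)$ has a zero in the unit ball, and the identity minus this map is nonexpansive. Lemma 2 with $\zeta=\Lambda^{-10}$ gives a point $x=x_B+\Lambda Rz$ such that

$$\|x-d^\star\|\le\zeta\Lambda^2R\le\Lambda^{-3}\mu(B).$$

Compute $y^\star(J(x))$ by Step 1, and continue with $B'=B(y^\star(J(x)))$. Propositions 1 and 2 give

$$\mu(B')\le4\Lambda\|x-d^\star\|\le\mu(B)/4 .$$

So there are at most $n+1$ rounds. The checks of affinity and size are the same as in Step 1. $\square$

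### C. Proofs of Section V

*Proof of Theorem 4:* For a non-empty polytope $\mathcal K$, let $x_{\mathcal K}(q)$ minimize $\frac12x^\top Qx-q^\top x$ over $\mathcal K$. This map is continuous. Suppose it is computed in $L\ge n$ operations by an algorithm that is affine in $q$. By the proof of Theorem 3, this holds for $\mathcal K=\mathcal D$.

*Parametric search.* Fix $q$ and a direction $a$, and let $x(t)=x_{\mathcal K}(q-ta)$. Let $f$ be a linear or quadratic function with $f(x(0))<0$. Run the algorithm with $t$ symbolic, maintaining an interval $(t^-,t^+)$ that is initially $(0,\infty)$.

Each comparison asks for the sign of an affine function of $t$. If this function changes sign at a point $t_0\in(t^-,t^+)$, compute $x(t_0)$ by a separate run. Set $t^-\leftarrow t_0$ if $f(x(t_0))<0$, and $t^+\leftarrow t_0$ otherwise. The sign is now constant on the interval, and the symbolic run proceeds.

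After at most $L$ separate runs, we have an affine formula for $x(t)$ on the final interval. By continuity it holds on the closure. There are two cases.

- **(a)** If $t^+<\infty$, then $f(x(t^-))<0\le f(x(t^+))$. We solve $f(x(t))=0$ for some $t\in(t^-,t^+]$.
- **(b)** If $t^+=\infty$, then $x(t)$ is affine and bounded on $[t^-,\infty)$. So it equals a constant $\bar x$ with $f(\bar x)<0$. Dividing the objective by $t$ and letting $t\to\infty$ shows that $\bar x$ minimizes $a^\top x$ over $\mathcal K$.

*Linear constraints.* Let $\mathcal K'=\mathcal K\cap\{x\mid a^\top x\le h_0\}$. If $x_{\mathcal K}(q)\in\mathcal K'$, return it. Otherwise, search with $f(x)=h_0-a^\top x$. In case (a), $x(t)$ minimizes the Lagrangian with multiplier $t>0$ and makes the constraint active, so it equals $x_{\mathcal K'}(q)$. In case (b), $\mathcal K'$ is empty and (4) is infeasible.

Given the outcomes of the comparisons, all slopes with respect to $t$ are independent of $q$. Hence the points $t_0$ and the final $t$ are affine in $q$, with coefficients of polynomial size. The new algorithm is therefore affine in $q$, and it uses $O(L^2)$ operations. Repeating this $k$ times handles $\mathcal K=\mathcal D\cap\{x\mid Ex\le h\}$.

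*The ellipsoid.* For this $\mathcal K$, take

$$q=Q\hat d,\qquad a=c,\qquad f(x)=(x-\hat d)^\top Q(x-\hat d)-\varepsilon^2 .$$

Then $x(t)$ minimizes $tc^\top x+\frac12f(x)$ over $\mathcal K$. If $f(x(0))>0$, the problem is infeasible. If $f(x(0))=0$, then $x(0)$ is the only feasible point. Otherwise, we search.

In case (a), finding $t$ takes at most one square root. Every feasible $x$ satisfies

$$tc^\top x\ge tc^\top x+\tfrac12f(x)\ge tc^\top x(t),$$

and $t>0$, so $x(t)$ is optimal. In case (b), $\bar x$ is feasible and optimal. $\square$

*Proof of Theorem 5:* De Loera, Haddock and Rademacher [17] reduce LP, in strongly polynomial time, to deciding whether the origin lies in the convex hull of given rational points. After clearing denominators, let these points be the columns of $Z\in\mathbb Z^{m\times A}$. Call $Z$ a *yes-instance* if their hull contains the origin. Set

$$N=\max\{1,\max_{i,j}|Z_{ij}|\},\qquad\theta=\frac1{2mN},\qquad W=(4mN^2)^m .$$

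In a no-instance, the point $z^\star$ of the hull nearest to the origin satisfies

$$\|z^\star\|^2\ge1/W. \tag{16}$$

Indeed, $z^\star$ lies in the relative interior of a simplex spanned by columns $z_0,\dots,z_j$, so it is the nearest point of their affine hull. As $z^\star\ne0$, these columns are linearly independent. Then $\|z^\star\|^2$ is the Gram determinant of $z_0,\dots,z_j$ divided by that of $z_1-z_0,\dots,z_j-z_0$. The numerator is a positive integer, and the denominator is at most $W$ by Hadamard's inequality.

Construct an MDP with initial state $s_0$ and absorbing states $\pm1,\dots,\pm m$, where

$$P(\pm i\mid s_0,j)=\frac1{2m}\pm\theta Z_{ij}.$$

Its occupancy measures are exactly the vectors $d\ge0$ such that, for some probability vector $x$,

$$d(s_0,\cdot)=\beta x,\qquad\sum_ad(\pm i,a)=\frac\gamma{2m}\pm\gamma\theta(Zx)_i . \tag{17}$$

*Parts (i) and (ii).* Let $u$ vanish at $s_0$ and equal $\gamma/(2mA)$ on all other pairs. Let $Q$ be diagonal, with entries $1$ at $s_0$ and $\chi$ elsewhere, and let $q=Qu$. Then (2) minimizes $(d-u)^\top Q(d-u)$. For a given $x$, it is optimal to split the mass of each absorbing state evenly, which gives the value

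$$\beta^2\|x\|^2+\frac{\chi\gamma^2}{2Am^2N^2}\|Zx\|^2 .$$

In a yes-instance, the minimum is at most $\beta^2$. In a no-instance, (16) shows that it exceeds $\beta^2$, provided that

$$\chi\gamma^2>2Am^2N^2W\beta^2 .$$

For (i), take $\chi=1$ and $\beta=1/(4AmNW)$. The ball with center $u$ and radius $\beta$ then meets $\mathcal D$ exactly in the yes-instances. For (ii), keep $\gamma$ and take $\chi=\lceil3/\gamma^2\rceil Am^2N^2W$. These parameters have polynomial size and take polynomially many operations to compute.

*Part (iii).* Add a zero column to $Z$ and call it action $0$. Duplicate an original column, if necessary, so that the total number $A$ of actions is even. Let $\hat d\in\mathcal D$ be induced by playing action $0$ at $s_0$ and uniformly elsewhere, and let

$$\varepsilon=\min\{\beta,\gamma/(2mA)\}.$$

For $d$ as in (17), let $t=\beta(1-x_0)$ be the mass placed on the original columns. If $t>0$ and $Zx=0$, the original matrix is a yes-instance. Conversely, in a yes-instance every $t\in(0,\beta]$ is attained with $Zx=0$.

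For the $\ell_1$-ball, take $c^\top d=-t$. By (17),

$$\|d-\hat d\|_1\ge2t+2\gamma\theta\|Zx\|_1 .$$

So the optimal cost is at least $-\varepsilon/2$, and equality forces $t>0$ and $Zx=0$. In a yes-instance, equality is attained by taking $t=\varepsilon/2$, $Zx=0$, and $d=\hat d$ on the absorbing states.

For the $\ell_\infty$-ball, keep the term $-t$. In addition, at each absorbing state assign cost $-1$ to half of the actions and $+1$ to the other half. Then $c^\top\hat d=0$, and the constraint at $(s_0,0)$ gives $t\le\varepsilon$. Hence every feasible $d$ satisfies

$$c^\top d\ge-\varepsilon(1+2mA).$$

Equality holds exactly when $t=\varepsilon$ and, at every absorbing state, $d-\hat d$ equals $\varepsilon$ on the first half of the actions and $-\varepsilon$ on the second. The mass of each absorbing state is then unchanged, so $Zx=0$ by (17). In a yes-instance, such a $d$ is feasible by the choice of $\varepsilon$.

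For both balls, the optimal cost therefore decides the instance. $\square$
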